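# Zero Floors and Tied Treatments in Gaussian Fair Track-and-Stop: Almost Sure Optimality with Infinite Expected Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fairness-Aware Contextual Track-and-Stop Design (F-CTSD) of Gan et al. draws treatments from an estimated optimal allocation. It forces exploration with probability $1/(2t^2)$, so only finitely many rounds are ever forced. We ask what happens when treatments are tied and some fairness floors are zero. We consider unit-variance Gaussian rewards and floors that sum to less than one in each subgroup.

We prove that the design stops almost surely and is almost surely asymptotically optimal, whatever the ties among suboptimal treatments. Its expected sample size, however, is infinite exactly when a subgroup contains a *trap*: a tie such that every better treatment has floor zero. If each trap involves exactly two tied treatments, then
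$$\mathbb P(\tau_\delta>t)=\exp\big(-(r+o(1))\sqrt{2\log t}\big),$$
where $r$ is the smallest number of treatments above a trap. Finally, with at least three treatments and a zero floor, a vanishing exploration schedule is optimal in expectation on every instance if and only if its cumulative sum divided by $\log t$ tends to infinity.

## 1 Introduction

Adaptive experiments send participants to the comparisons that appear most informative. A treatment with poor early outcomes may then be neglected, which leaves those outcomes uncorrected. Track-and-Stop guards against this by forcing about $\sqrt t$ observations of each treatment (Garivier and Kaufmann 2016). Fairness floors, which guarantee each treatment a minimum share of participants, give similar protection when all of them are positive (Russo and Vannella 2024).

The F-CTSD algorithm of Gan et al. (2026) can operate with neither safeguard. It allows zero floors, and it lowers the forced-exploration probability of Russo and Vannella from $1/(2\sqrt t)$ to $1/(2t^2)$. Its authors argue that randomized assignment makes separate exploration unnecessary.

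The difficult case for this argument is a tie, such as two ineffective treatments with the same mean. If the best treatment is underestimated, the design concentrates on separating the tied pair. The probability of revisiting the best treatment then decays roughly like $1/t$, at the border between summable and nonsummable rates.

We analyze this case for unit-variance Gaussian rewards and floors summing to less than one. Our contributions are as follows.

1. **Almost Sure Optimality under Ties.** On every instance, and even with no forced exploration, F-CTSD stops almost surely and attains the optimal constant almost surely (Theorem 1).

2. **Tail Law.** Suppose the instance has a trap and the exploration probabilities satisfy $t\epsilon_t\downarrow0$. We determine $\log\mathbb P(\tau_\delta>t)$ up to constant factors. When each trap involves exactly two tied treatments, we obtain the exact leading term. In either case every positive moment of $\tau_\delta$ is infinite (Theorem 2).

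3. **Exploration Threshold.** We characterize the floors and vanishing schedules that give optimality in expectation on all instances. Below the threshold, no valid stopping rule restores a finite mean on all instances for small $\delta$ (Theorem 3).

## 2 Related Work

**Fair experimental design.** Gan et al. (2026) combine the weighted-PAC criterion of Simchi-Levi, Wang and Xu (2024) with the floors and randomized tracking of Russo and Vannella (2024). The latter prove optimality for one subgroup when all floors are positive or exploration is forced at rate $t^{-1/2}$.

**Forced exploration and ties.** The idea that ties make exploration necessary is due to Garivier and Kaufmann (2016, Section 6). They remark that, without forcing, their deterministic strategy can run forever with positive probability when the second and third means coincide. Theorem 1 shows that this does not happen for randomized tracking with Gaussian rewards.

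Degenne, Koolen and Ménard (2019) and Barrier, Garivier and Kocák (2022) avoid forcing by replacing the plug-in allocation with one based on confidence regions. For top-two rules, Jourdan et al. (2022) assume distinct means. Bandyopadhyay, Juneja and Agrawal (2024) observe numerical failures under ties, and Nguyen and Dam (2026) leave a related finiteness question open. We do not address top-two rules.

**Heavy tails.** Balagopalan et al. (2025) exhibit algorithms that may never stop and construct others with exponential tails. Wu and Zhou (2018) and Li and Wan (2026) show that targeting optimal allocations need not give exponentially small fixed-budget error. Our lower bound on the tail freezes treatments after a bad initial sample, as Wu and Zhou do. Our necessity proof uses the change of measure of Lai and Robbins (1985), which Fan and Glynn (2021) applied to regret tails. We know of no earlier exact tail law or exploration threshold for randomized Track-and-Stop under ties.

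## 3 Fairness-Aware Experimental Design

### 3.1 Model

In each round a participant arrives independently from subgroup $x\in[M]$ with probability $p_x>0$. Treatment $a\in[K]$, where $K\ge2$, yields an independent $N(\theta_{x,a},1)$ reward. Each subgroup has a unique best treatment $a_x^*$, but other treatments may be tied. Let $N_{x,a}(t)$ and $N_x(t)$ count assignments and arrivals in the first $t$ rounds.

The floors satisfy $q_{x,a}\ge0$ and $\sum_aq_{x,a}<1$. Let $\mathcal W_x$ be the set of probability vectors $w\ge q_x$.

**Definition 1** (Gan et al. 2026). An algorithm with stopping time $\tau_\delta$ and outputs $\hat a_x$ is *$q$-fair $\delta$-weighted-PAC* if, on every instance, it stops almost surely and
$$\sum_xp_x\,\mathbb P(\hat a_x\ne a_x^*)\le\delta,\qquad \mathbb E N_{x,a}(\tau_\delta)\ge q_{x,a}\,\mathbb E N_x(\tau_\delta)\quad\text{for all }x,a.$$

For $m\in\mathbb R^K$ with unique largest coordinate $m_b$, put $D_a=m_b-m_a$ and
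$$I(m,w)=\min_{a\ne b}\frac{D_a^2}{1/w_a+1/w_b},\qquad I_x(m)=\max_{w\in\mathcal W_x}I(m,w).$$
The characteristic time is
$$T^*=\max_x\frac{2}{p_xI_x(\theta_x)}.$$

### 3.2 Traps

**Definition 2** (Trap). A pair $(x,v)$ is a *trap* if at least two treatments of subgroup $x$ have mean $v$, and every treatment in
$$H(x,v)=\{a:\theta_{x,a}>v\}$$
has floor zero. The trap is *simple* if exactly two treatments of $x$ have mean $v$.

The set $H(x,v)$ always contains $a_x^*$.

## 4 The Fairness-Aware Contextual Track-and-Stop Design

### 4.1 Sampling Rule

Fix a vector $\pi_{x,c}\in\mathcal W_x$ with positive entries, such as the one used by Gan et al. Fix also a deterministic schedule $\epsilon_t\in[0,1/2]$ with $\epsilon_t\to0$, and put
$$F(t)=\sum_{s\le t}\epsilon_s.$$
The original schedule is $\epsilon_t=1/(2t^2)$.

Let $\hat\theta_x$ be the empirical means before round $t$, and let $\omega_x(t)$ maximize $I(\hat\theta_x,\cdot)$ over $\mathcal W_x$. To initialize, we set $\omega_x(t)=\pi_{x,c}$ until every treatment has been observed in $x$.

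With probability $\epsilon_t$ the round is *forced*, and the treatment is drawn from $\pi_{x,c}$. Otherwise it is drawn from $\omega_x(t)$.

### 4.2 Stopping Rule

Using the data after round $t$, let
$$Z_x(t)=\tfrac12I\big(\hat\theta_x,(N_{x,a}(t))_a\big),$$
with $Z_x(t)=0$ while some treatment is unobserved in $x$. The stopping time $\tau_\delta$ is the first $t\ge3$ such that
$$\sum_x\Big(\frac{N_x(t)}t+4\sqrt{\frac{\log\log t}t}\Big)e^{-Z_x(t)}\le\frac\delta{t^{3K}}.$$
Each coefficient is at least $t^{-1/2}$, and their sum is at most $1+4M$. This gives the only two properties that we use.

- **(S1)** If $\tau_\delta=t$, then $\min_xZ_x(t)\ge\log(1/\delta)+(3K-\frac12)\log t$.
- **(S2)** If $t\ge3$ and $\min_xZ_x(t)\ge\log((1+4M)/\delta)+3K\log t$, then $\tau_\delta\le t$.

### 4.3 Selection Rule

The output $\hat a_x$ is the treatment with the largest empirical mean in subgroup $x$.

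## 5 Theoretical Analysis

The assumptions of Sections 3 and 4 hold throughout. We first fix the benchmark, and then treat almost sure behavior, tails and expectations. All proofs are in the Appendix.

### 5.1 Sample Complexity Lower Bound

**Proposition 1** (Benchmark). F-CTSD satisfies both inequalities in Definition 1. Every family of $q$-fair $\delta$-weighted-PAC algorithms satisfies
$$\liminf_{\delta\to0}\frac{\mathbb E\tau_\delta}{\log(1/\delta)}\ge T^*.$$

**Remark 1.** The proof is routine. Gan et al. state their results with the constant $2/\sum_xp_xI_x(\theta_x)$. For $M\ge2$ this is smaller than $T^*$ and therefore cannot be attained. We measure optimality against $T^*$.

### 5.2 Almost Sure Guarantees

**Theorem 1** (Almost Sure Optimality under Ties). For every instance and schedule, including $\epsilon_t\equiv0$, there is $c>0$ such that for every $\delta\in(0,1)$,
$$\mathbb P(\tau_\delta>t)\le e^{-c\sqrt{\log t}}\quad\text{for all large }t.$$
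In particular, F-CTSD is $q$-fair $\delta$-weighted-PAC. Moreover, $\tau_\delta/\log(1/\delta)\to T^*$ almost surely as $\delta\to0$.

### 5.3 The Tail of the Sample Size

For an instance with a trap, define
$$\Psi(t)=\min_{\text{traps }(x,v)}\Big\{|H(x,v)|\sqrt{2\log t}+p_x\,\pi_{x,c}\big(H(x,v)\big)\,F(t)\Big\}.$$

**Theorem 2** (Tail Law). Suppose that the instance has a trap, and that $t\epsilon_t$ is nonincreasing with limit zero. Fix $\delta\in(0,1)$.

1. There are $c,C>0$ such that $c\Psi(t)\le-\log\mathbb P(\tau_\delta>t)\le C\Psi(t)$ for all large $t$. Hence $\mathbb E\tau_\delta^{\,k}=\infty$ for every real $k>0$.
2. If every trap is simple, then
$$\lim_{t\to\infty}\frac{-\log\mathbb P(\tau_\delta>t)}{\Psi(t)}=1.$$

**Remark 2.** For the original schedule $F$ is bounded, and part 2 gives the formula in the abstract. Its constant is an integer. It does not depend on $\delta$, the gaps, the subgroup frequencies or the sizes of the positive floors.

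**Remark 3.** Informally, while a tied pair leads, a zero-floor treatment estimated to lie $D$ below it accumulates a total assignment probability of about $(\log t)/D^2$. An initial error of size $D$ followed by no further assignment thus has probability about $\exp(-D^2/2-(\log t)/D^2)$. The best choice of $D$ gives $\exp(-\sqrt{2\log t})$. The upper bound shows that no other route to a long experiment improves this exponent.

### 5.4 Guarantees in Expectation

**Theorem 3** (Exploration Threshold).

1. If the instance has no trap, or if $F(t)/\log t\to\infty$, then $\mathbb E\tau_\delta<\infty$ for every $\delta$, and $\mathbb E\tau_\delta/\log(1/\delta)\to T^*$.
2. Suppose that $K\ge3$, some floor is zero, and $\liminf_tF(t)/\log t<\infty$. Then there is an instance on which $\mathbb E\tau_\delta=\infty$ for every $\delta$. For all sufficiently small $\delta$, the mean on this instance remains infinite if the stopping and selection rules are replaced by any $\delta$-weighted-PAC rules.

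**Corollary 1.** F-CTSD is asymptotically optimal in expectation on every instance if and only if $K=2$, or all floors are positive, or $F(t)/\log t\to\infty$. With the original schedule, $\mathbb E\tau_\delta$ is finite exactly on the instances without a trap.

**Remark 4.** The finite-mean assertion in Theorem 4 of Gan et al. therefore needs a hypothesis that excludes traps. Their design also shows that almost sure optimality does not imply optimality in expectation. Taking $\epsilon_t\sim(\log\log t)/t$ repairs it. When $K\ge3$ and some floor is zero, $\epsilon_t\sim C/t$ fails on some instance for every constant $C$.

## 6 Examples

Take $M=1$, $\theta=(1,0,0)$ and the original schedule. The floor vectors $(0,0.2,0.2)$ and $(0.01,0,0)$ are both slack at the optimal allocation, so both give $T^*=6+4\sqrt2$. Under the first, the mean sample size is infinite. Under the second, it is asymptotic to $T^*\log(1/\delta)$. A price of fairness defined through $T^*$ does not distinguish the two.

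For $\theta=(2,1,0,0)$ with no floors, the tail is $\exp(-(2+o(1))\sqrt{2\log t})$. A positive floor on the second treatment restores optimality in expectation, although that treatment is suboptimal.

## 7 Conclusion

In the Gaussian model, randomized fair tracking escapes every trap almost surely, but the escape time can have no finite moment. One positive floor above each tie restores optimality in expectation, and so does superlogarithmic forced exploration. We have not determined the tail constant for traps with three or more tied treatments, and we have not treated other exponential families.

## Appendix

### A Conventions and Basic Facts

The sampling rule does not depend on $\delta$, so we let it run forever. Generate in advance the reward sequence, or *tape*, of each pair $(x,a)$. Let $e_{x,a}(n)$ be the error of the average of its first $n$ entries. Empirical means are almost surely distinct.

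Conditional probabilities of assignments are always taken given the past and all tapes. A round *plays* $(x,a)$ if subgroup $x$ arrives and receives $a$.

When $x$ is fixed, we drop it from the notation. The *top two* treatments, their empirical gap $g$, the empirical gaps $D_a$, the counts $N_a$ and the value $I(s)=I_x(\hat\theta_x)$ refer to the state before round $s$. They are defined whether or not $x$ arrives in that round.

The horizon $t$ is large and $u=\log t$. An event is *negligible* if its probability is $O(t^{-c})$ for some $c>0$. Constants may depend on the instance and on fixed parameters, but not on $t$ or $\delta$. Let $\gamma$ be the smallest positive difference between two means of the same subgroup.

Let $\mathcal E$ be the event that every tape satisfies, for all $n,n'\le t$,
$$n\,e(n)^2\le12u,\qquad (e(n)-e(n'))^2\le12u\,|1/n-1/n'|.$$
A union bound gives $\mathbb P(\mathcal E^c)=O(t^{-4})$. We use three standard facts.

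**Fact 1.** Let $J_s$ be indicators with conditional means $h_s$, and let $Y_s\in[0,1]$ be predictable. With probability at least $1-e^{-z}$, all partial sums satisfy
$$\sum h_sY_s\le2\sum J_sY_s+2z.$$
This follows from Ville's inequality, because $\exp\sum(h_sY_s/2-J_sY_s)$ is a supermartingale.

**Fact 2.** Suppose that each round in a predictable family produces a success with probability at least $h$, and that at most $n$ successes can occur. Then the family has at most $4n/h$ rounds, with probability at least $1-e^{-n}$. This is Fact 1 with $z=n$.

**Fact 3.** If $Y$ is a centered Gaussian vector whose covariance has operator norm at most $8$, Gaussian concentration gives
$$\mathbb P\big(\big|\|Y\|-(\mathbb E\|Y\|^2)^{1/2}\big|>z+3\big)\le2e^{-z^2/16}.$$
By Hardy's inequality, the matrix $(1/\max(n,n'))$ has norm at most $4$. So the hypothesis holds whenever $|\mathrm{Cov}(Y_n,Y_{n'})|\le2/\max(n,n')$, and in particular for $Y_n=e(n)$.

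**Proof of Proposition 1.** Every assignment distribution lies in $\mathcal W_x$. Summing conditional probabilities up to $\tau_\delta$ gives fairness.

If the output at time $t$ is $b\ne a^*$, the Cauchy–Schwarz inequality gives
$$2Z_x(t)\le N_be_b(N_b)^2+N_{a^*}e_{a^*}(N_{a^*})^2.$$
For fixed counts the right side is $\chi^2_2$. By (S1) and a union bound over $t$, $b$ and the two counts, each subgroup has error probability at most
$$\delta(K-1)\sum_{t\ge3}t^{5/2-3K}\le\delta.$$

For the lower bound, assume $\mathbb E\tau_\delta<\infty$ and $\delta<p_x/2$. The error probability in $x$ is at most $\delta/p_x$ on every instance. The change-of-measure inequality of Kaufmann, Cappé and Garivier (2016, Lemma 1) gives
$$\tfrac12\sum_a\mathbb EN_{x,a}(\tau_\delta)(\theta_{x,a}-\theta'_{x,a})^2\ge\mathrm{kl}(1-\delta/p_x,\delta/p_x)$$
for every $\theta'_x$ with a different best treatment. The expected counts sum to $p_x\mathbb E\tau_\delta$, and their proportions lie in $\mathcal W_x$. Hence the infimum of the left side over $\theta'_x$ is at most $p_x\mathbb E\tau_\delta\,I_x(\theta_x)/2$. The right side is asymptotic to $\log(1/\delta)$. ∎

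**Lemma 1** (Plug-in Weights). Let $m$ have distinct coordinates and largest coordinate $m_b$. Let $\omega$ attain $I=I_x(m)$, and put $\kappa=(1-\sum_aq_a)/(2K)$.

(a) We have $\kappa g^2\le I\le g^2$ and $\omega_a\ge I/D_a^2$ for $a\ne b$. The top two treatments have weight at least $\kappa$.

(b) If $q_a=0$ and $D_a>g$, then $\omega_a\le I/(D_a^2-g^2)$.

(c) For $i\ne j$, let $w^\circ\in\mathcal W_x$ attain $\Gamma=\max_{w\in\mathcal W_x}w_iw_j/(w_i+w_j)$. If the top two are $i,j$, then $I\le\Gamma g^2$. If also $g\le\zeta D_a$ for all other $a$, then
$$I\ge(1-C\zeta^2)\Gamma g^2,\qquad|\omega_i-w_i^\circ|+|\omega_j-w_j^\circ|\le C\zeta.$$

*Proof.* (a) The vector $\bar w=q+2\kappa\mathbf 1$ is feasible and gives $I\ge\kappa g^2$. The remaining claims follow from $I\le D_a^2\min(\omega_a,\omega_b)$.

(b) The term indexed by $a$ in $I(m,\omega)$ equals $I$. Otherwise, moving a little weight from $a$ to $b$ would raise the minimum. Since $\omega_b\ge I/g^2$,
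$$1/\omega_a=D_a^2/I-1/\omega_b\ge(D_a^2-g^2)/I.$$

(c) The first bound is immediate. For the others we may assume $\eta:=\zeta^2/\kappa\le1/2$. At $(1-\eta)w^\circ+\eta\bar w$, the term of the pair is at least $(1-\eta)\Gamma g^2$. Every other term is at least $\zeta^2D_a^2\ge g^2$. Thus $I\ge(1-\eta)\Gamma g^2$, and so
$$\omega_i\omega_j/(\omega_i+\omega_j)\ge(1-\eta)\Gamma.$$

Rescale $(\omega_i,\omega_j)$ to have the largest feasible sum, $S=1-\sum_{a\ne i,j}q_a$. The rescaled pair is feasible, so by homogeneity the factor is at most $1/(1-\eta)$. On pairs $(y,S-y)$ the objective $y(S-y)/S$ is strongly concave. The rescaled pair is therefore within $C\sqrt\eta$ of the maximizer. ∎

### B Reduction to Traps

Put $\bar t=\lfloor t/u\rfloor$ and $n_0=\lceil\ell u\rceil$, where $\ell\ge3$ is a constant with $\sqrt{12/\ell}\le\gamma/4$. A treatment is *settled* once it has $n_0$ observations. On $\mathcal E$, settled treatments have errors at most $\gamma/4$ up to time $t$.

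Let $U_x$ be the event that some treatment of $x$ is unsettled after round $\bar t$.

**Lemma 2.** For every $\eta>0$ one can choose $\ell$ and $t_0$ such that
$$\mathbb P(\tau_\delta>t)\le\sum_x\mathbb P(U_x)+Ct^{-3}\quad\text{for }t\ge\max\{t_0,(1+\eta)T^*\log(1/\delta)\}.$$
Also, $\tau_\delta/\log(1/\delta)\to T^*$ almost surely on the event that all counts tend to infinity.

*Proof.* On $\mathcal E\setminus\bigcup_xU_x$, all estimates during $(\bar t,t]$ are within $\sqrt{12/\ell}$ of the truth. The function $I(m,w)$ is uniformly continuous for $m$ near $\theta_x$ and $w\in[0,1]^K$. Hence, in these rounds,
$$I(\theta_x,\omega_x(s))\ge I_x(\theta_x)-o_\ell(1),$$
where $o_\ell(1)\to0$ as $\ell\to\infty$. By concavity in $w$, the average $\bar\omega_x$ of these weights satisfies the same bound.

Azuma's inequality and $\epsilon_s\to0$ give $N_{x,a}(t)/t=p_x\bar\omega_{x,a}+o(1)$ with probability $1-O(t^{-3})$. By homogeneity,
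$$Z_x(t)/t\ge1/T^*-o_\ell(1)-o(1).$$
For $\ell$ and $t_0$ large, (S2) now applies.

If all counts diverge, the same argument with the strong laws gives $\liminf Z_x(t)/t\ge p_xI_x(\theta_x)/2$. The matching upper bound holds because $\bar\omega_x\in\mathcal W_x$. Properties (S1) and (S2) then give the limit. ∎

Call a round *open* for $x$ if some treatment of $x$ is unsettled. Call it *trapped at level $v$* if:

- all treatments of $x$ have been observed;
- the top two are settled and both have mean $v$;
- $(x,v)$ is a trap.

On $\mathcal E$, the level of a trapped round is the largest mean of a settled treatment. Consequently levels never decrease, and in such a round every member of $H(x,v)$ is unsettled.

**Lemma 3.** With probability $1-O(t^{-3})$, at most $Cu^2$ of the first $t$ rounds are open but not trapped for $x$.

*Proof.* On $\mathcal E$ all empirical gaps are at most $C\sqrt u$. We show that each such round plays an unsettled treatment of $x$ with probability at least $c/u$.

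- If some treatment is unobserved, this follows from the positivity of $\pi_c$.
- If one of the top two is unsettled, it follows from Lemma 1(a).
- If the top two are settled with different means, then $g\ge\gamma/2$. Lemma 1(a) gives every treatment weight at least $c/u$.
- Otherwise the top two are settled with a common mean $v$ that is not a trap. Some treatment with mean above $v$ has a positive floor. It is unsettled, since otherwise it would rank above the pair.

At most $Kn_0$ such plays can occur, so Fact 2 applies. ∎

**Proof of Theorem 3, part 1.** On $U_x$ the first $\bar t$ rounds are all open. If there is no trap, Lemma 3 gives $\mathbb P(U_x)=O(t^{-3})$.

If $F(t)/\log t\to\infty$, the conditional probabilities of playing $(x,a)$ by time $\bar t$ sum to at least $cF(\bar t)$, and $F(\bar t)/n_0\to\infty$. Fact 1 with $z=3u$ again gives $\mathbb P(U_x)=O(t^{-3})$.

In both cases, sum the bound of Lemma 2 over $t$ and let $\eta\to0$. Proposition 1 supplies the matching lower bound. ∎

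### C The Information Clock

By Lemma 1, neglected treatments are played at a rate proportional to $I(s)$. For an interval $J$ of rounds, define the *clock*
$$A(J)=\sum_{s\in J}pI(s),$$
and let $A^{\rm tr}(J)$ be the same sum over trapped rounds. We show that during a tie the clock grows like a constant times $\log t$, with constant one for a pair. Lemmas 4 and 6 do not require a unique best treatment.

**Lemma 4** (A Tied Pair). Let $\theta_i=\theta_j$ with $i\ne j$. Fix $\alpha>0$ and $0\le\beta_0<\beta_1\le1$ with $\beta_1-\beta_0>6\alpha$, and suppose $F(t)\le t^\alpha$.

Call a round *regular* if the top two are $i,j$ and $g\le t^{-\alpha}D_a$ for every other $a$. Put $G(s)=p\Gamma(\hat\theta_i-\hat\theta_j)^2$.

Outside a negligible event, the following holds for every $t'\le t^{\beta_1}$ such that at most $t^{4\alpha}$ rounds in $(t^{\beta_0},t']$ are irregular. On $J=(t^{\beta_0+5\alpha},t']$,
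$$G(s)\le Cu/s,\qquad\sum_{s\in J}G(s)\le(\beta_1-\beta_0)u.$$
If $t'=t^{\beta_1}$, the sum is also at least $(\beta_1-\beta_0-6\alpha)u$.

*Proof.* By Lemma 1(c), a regular round $s$ plays $i$ with probability $pw_i^\circ+O(t^{-\alpha}+\epsilon_s)$. By Azuma's inequality and a union bound, outside a negligible event every $s\in J$ satisfies
$$N_i=pw_i^\circ s+O\big(t^{\beta_0}+t^{4\alpha}+st^{-\alpha}+F(t)+\sqrt{us}\big)=pw_i^\circ s\,(1+O(t^{-\alpha})).$$
The same holds for $j$. Define
$$Y_s=\sqrt{p\Gamma}\,\big(e_i(\lfloor pw_i^\circ s\rfloor)-e_j(\lfloor pw_j^\circ s\rfloor)\big).$$
On $\mathcal E$ we get $G(s)\le Cu/s$ and
$$\big|\sqrt{G(s)}-|Y_s|\big|\le C\sqrt{ut^{-\alpha}/s}.$$
These differences have Euclidean norm $o(1)$ over $J$.

The process $Y$ is Gaussian. Since $1/w_i^\circ+1/w_j^\circ=1/\Gamma$, its covariance is $(1+o(1))/\max(s,s')$. By Fact 3, outside a negligible event, the sum of $Y_s^2$ over $(t^{\beta_0+5\alpha},t^{\beta_1}]$ is within $\alpha u/2$ of $(\beta_1-\beta_0-5\alpha)u$. Both bounds follow. ∎

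**Lemma 5** (Lower Bound on the Clock). There is $\rho>0$ such that, for any fixed $0\le\beta_0<\beta_1<1$,
$$A^{\rm tr}\big((t^{\beta_0},t^{\beta_1}]\big)\ge\rho(\beta_1-\beta_0)u$$
on $U_x$, outside a negligible event. If every trap of $x$ is simple and $F(t)=O(u)$, any $\rho<1$ is admissible.

*Proof. Arbitrary ties.* Put $\lambda=p\kappa/(64K)$ and $\Lambda=4/\lambda$. Let $V\ge2/\lambda$ be a large integer, and put $s_k=V^k$. Consider the indices $k$ with
$$2t^{(\beta_0+\beta_1)/2}<s_k\le t^{\beta_1}.$$
Their number $k^*$ is asymptotic to $(\beta_1-\beta_0)u/(2\log V)$.

A member of the top two is played with probability at least $p\kappa/2$. By Fact 2, outside a negligible event, for each $k$ at most $s_k/5$ rounds have a member of the top two with fewer than $\lambda s_k$ observations. By Lemma 3, on $U_x$ at least $s_k/4$ rounds in $(s_k/2,s_k]$ are therefore trapped with both top counts in $[\lambda s_k,s_k]$.

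Write $S_a(n)=ne_a(n)$. Call $k$ *good* if
$$\Lambda^a\le S_a(n)/\sqrt{s_k}\le2\Lambda^a\quad\text{for all }a\in[K],\ n\in[\lambda s_k,s_k].$$
Then $\sqrt{s_k}\,e_a(n)\in[\Lambda^a,\Lambda^{a+1}/2]$. These intervals are separated by more than $1$, so $g^2\ge1/s_k$ in the rounds just counted, whatever the allocation. Each good index thus adds at least $p\kappa/4$ to the clock.

It remains to count good indices. Let $\mathcal F_k$ be the event that
$$\frac{S_a(n)-S_a(s_{k-1})}{\sqrt{s_k}}\in\big[\tfrac54\Lambda^a,\tfrac74\Lambda^a\big]$$
for all $a$ and $n$ as above. These events are independent. Each has probability at least $c_1>0$, the probability that $K$ independent Brownian motions stay in the respective intervals throughout $[\lambda/2,1]$. This constant does not depend on $V$. Outside a negligible event, at least $c_1k^*/2$ of the events occur.

The variables $X_{a,k}=S_a(s_{k-1})/\sqrt{s_{k-1}}$ are independent across $a$ and have covariance $V^{-|k-k'|/2}$ across $k$. This covariance has norm at most $3$. By Fact 3, $\sum_{a,k}X_{a,k}^2\le4Kk^*$ outside a negligible event. Hence at most $4Kk^*/V$ indices have $\max_a|S_a(s_{k-1})|>\sqrt{s_k}$.

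Any other index for which $\mathcal F_k$ occurs is good. Taking $V\ge16K/c_1$ leaves at least $c_1k^*/4$ good indices, which proves the first claim.

*Simple traps.* Split $(t^{\beta_0},t^{\beta_1}]$ into $n$ blocks of equal logarithmic length $\beta u$, where $\beta=(\beta_1-\beta_0)/n$. Fix $0<\alpha<\beta/7$. Levels never decrease, so in all but $K$ blocks the trapped rounds share one pair $\{i,j\}$.

In such a block, a round that is not both trapped and regular falls into one of three classes. We count them outside a negligible event.

- It is not trapped. There are at most $Cu^2$ such rounds.
- It is trapped and $\min(N_i,N_j)<t^{3\alpha}$. By Fact 2 there are at most $Ct^{3\alpha}$ such rounds.
- It is trapped, both counts are at least $t^{3\alpha}$, and another treatment has $D_a<t^\alpha g$. Here $g\le C\sqrt u\,t^{-3\alpha/2}$, so $D_a=o(1)$. Since the trap is simple, $a$ is unsettled. Its weight is at least $\kappa t^{-2\alpha}$, so Fact 2 allows at most $Cut^{2\alpha}$ such rounds.

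The total is at most $t^{4\alpha}$, so Lemma 4 applies to the block. The exceptional rounds contribute at most $t^{4\alpha}\cdot Cut^{-5\alpha}=o(1)$ to the sum in that lemma. In the other rounds, Lemma 1(c) gives $pI(s)\ge(1-o(1))G(s)$.

The trapped clock is therefore at least $(n-K)(\beta-7\alpha)u$. Take $n$ large and then $\alpha$ small. ∎

**Lemma 6** (Upper Bound on the Clock). Let $B$ be a set of at least two treatments with a common mean, and fix $d>0$. Call a round *calm* if all treatments have been observed, the top two lie in $B$, all errors in $B$ are at most $1$ in absolute value, and $D_a\ge d$ for $a\notin B$.

There is $\rho'<\infty$ such that, outside a negligible event,
$$A((K,t'])\le\rho'u$$
for every $t'\le t$ for which all rounds in $(K,t']$ are calm. If $|B|=2$, any $\rho'>1$ is admissible along horizons with $F(t)=O(u)$.

*Proof.* Let $h_a$ be the conditional probability of playing $a$. In a calm round, Lemma 1(a) gives
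$$pI(s)\le pg^2\le\frac4\kappa\sum_{a\in B}h_a\,e_a(N_a)^2.$$
Fix $\beta\in(0,1]$. By Fact 3, $\sum_{n\le t^\beta}e_a(n)^2\le2\beta u$ outside a negligible event. Each value of $N_a$ is left by at most one play. Fact 1 with $z=\beta u$ then bounds the contribution of calm rounds up to $t^\beta$ by $24K\beta u/\kappa$. The choice $\beta=1$ proves the first claim.

For $|B|=2$, take $\beta=5\alpha$ with $\alpha$ small. On $\mathcal E$, a calm round with both top counts at least $t^{3\alpha}$ is regular. By Fact 2 there are at most $Ct^{3\alpha}$ other calm rounds, outside a negligible event.

Since $pI(s)\le G(s)$ in calm rounds, Lemma 4 with $(\beta_0,\beta_1)=(0,1)$ bounds the clock after $t^{5\alpha}$ by $u$. The total is at most $(1+120K\alpha/\kappa)u$. ∎

### D Upper Bounds on the Tail

Fix $\ell$ from Lemma 2, applied with parameter $1/2$. Let $\Phi=\Phi(t)$ satisfy $\sqrt u\le\Phi=o(u)$. Fix a small $\eta>0$, a large $Q$, and an admissible $\rho$ from Lemma 5.

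On $U_x$, outside a negligible event, some round in $(\bar t/2,\bar t]$ is trapped. Let $U_{x,v}$ be the event that $U_x\cap\mathcal E$ holds and such a round has level $v$. Put $H=H(x,v)$ and $r=|H|$. We prove that
$$\begin{aligned}\mathbb P(U_{x,v})\le{}&\exp\Big(-r\sqrt{2(1-5\eta)\rho u}-(1-\eta)p\,\pi_c(H)F(t^{1-\eta})+2\eta\Phi\Big)\\&+e^{-Q\Phi/20}+O(t^{-c}).\end{aligned}\tag{1}$$

Call a round *low* if it is trapped at a level at most $v$. On $U_{x,v}$, all trapped rounds up to $\bar t/2$ are low.

On $\mathcal E$, in a low round each $a\in H$ is unsettled, and the largest empirical mean is below $\theta_a$. Hence $D_a\le|e_a(N_a)|$, and Lemma 1(a) gives
$$\omega_a(s)\,e_a(N_a)^2\ge I(s).\tag{2}$$

Let $\mathcal T$ be the event that every $a\in H$ satisfies
$$\max_{n\le n_0}n\,e_a(n)^2\le Q\Phi,\qquad\sum_{n\le n_0}e_a(n)^2\le Q\Phi.$$
A union bound and Fact 3 give $\mathbb P(\mathcal T^c)\le e^{-Q\Phi/20}$ for large $t$. From now on the tapes lie in $\mathcal E\cap\mathcal T$. Put
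$$\mu=\frac{\log(1/\eta)}{1-\eta},\qquad\eta'=\frac{\eta}{\mu K}.$$

**Step 1: the treatments in $H$ are rarely played.** We claim that on $U_{x,v}$, outside a negligible event,
$$N_a(t^{1-\eta})\le\eta'\Phi\quad\text{for all }a\in H.\tag{3}$$

Let $Y_s=(\eta'/Q)e_a(N_a)^2$ in low rounds with $N_a>\eta'\Phi$, and let $Y_s=0$ otherwise. Then $Y_s\le1$, and its sum over the plays of $a$ is at most $\eta'\Phi$. By (2) and Fact 1, these rounds contribute at most
$$4Q\Phi+4Qz/\eta'$$
to the clock, with probability at least $1-e^{-z}$.

For $z=\eta'\rho\eta u/(16Q)$ and large $t$, this is less than $\rho\eta u/2$. If (3) failed for $a$, these rounds would include all trapped rounds in $(t^{1-\eta},t^{1-\eta/2}]$. That contradicts Lemma 5.

**Step 2: the probability of such neglect.** Define $R_a=\max_{n\le n_0}e_a(n)^2$ and
$$X_s=\begin{cases}(1-\eta)\,e_a(N_a)^2/R_a&\text{if round $s$ is low, unforced, and plays $(x,a)$ with $a\in H$},\\1-\eta&\text{if round $s$ is forced and plays $(x,a)$ with $a\in H$},\\0&\text{otherwise.}\end{cases}$$
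Let $\bar X_s$ be its conditional mean. By concavity, $1-e^{-\mu z}\ge z$ for $z\in[0,1-\eta]$. Therefore $\exp\sum_s(\bar X_s-\mu X_s)$ is a supermartingale given the tapes.

Sum over $s\le t^{1-\eta}$. Under (3),
$$\mu\sum_sX_s\le\mu Q\Phi\sum_{a\in H}R_a^{-1}+\eta\Phi.$$
For large $t$ we have $\epsilon_s\le\eta$ when $s>t^\eta$. Apply (2), and apply Lemma 5 on $(t^\eta,t^{1-\eta}]$. On $U_{x,v}$, outside a negligible event,
$$\sum_s\bar X_s\ge(1-4\eta)\rho u\sum_{a\in H}R_a^{-1}+(1-\eta)p\,\pi_c(H)F(t^{1-\eta}).$$

Put $y=(1-5\eta)\rho u$ and recall that $\Phi=o(u)$. By Markov's inequality, the probability given the tapes that both displays hold is at most
$$\exp\big(-(1-\eta)p\,\pi_c(H)F(t^{1-\eta})+\eta\Phi\big)\prod_{a\in H}e^{-y/R_a}.$$

The $R_a$ are independent, and $\mathbb P(R_a\ge k)\le2n_0e^{-k/2}$. Since $(k+1)/2+y/(k+1)\ge\sqrt{2y}$,
$$\mathbb E\big[e^{-y/R_a};\,R_a\le Q\Phi\big]\le\sum_{0\le k\le Q\Phi}2n_0\,e^{-k/2-y/(k+1)}\le Cu^2e^{-\sqrt{2y}}.$$
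Integrating over the tapes proves (1).

**Proof of Theorem 1.** Take $\Phi=\sqrt u$ and $\eta$ small in (1), and discard the term containing $F$. Summing over traps gives $\mathbb P(U_x)\le e^{-c\sqrt u}$. Lemma 2 yields the tail bound.

Since $n_0\to\infty$ and $\mathbb P(U_x)\to0$, all counts tend to infinity almost surely. The second part of Lemma 2 completes the proof. ∎

**Upper bounds in Theorem 2.** Here $F(t)=o(u)$, so we may take $\Phi=\sqrt u+F(t)$. This has the same order as $\Psi(t)$.

The ratio $F(n)/\sum_{s\le n}s^{-1}$ is a weighted average of the nonincreasing sequence $s\epsilon_s$, so it is nonincreasing in $n$. Hence
$$F(t^{1-\eta})\ge(1-\eta-o(1))F(t).$$
Choose $Q$ so that $Q\Phi/20\ge2\Psi$. Negligible probabilities are eventually below $e^{-2\Psi}$, because $\Psi=o(u)$.

For small $\eta$, (1) and Lemma 2 now give $-\log\mathbb P(\tau_\delta>t)\ge c\Psi(t)$. If all traps are simple, let $\rho\to1$ and $\eta\to0$ to obtain
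$$\liminf_{t\to\infty}\frac{-\log\mathbb P(\tau_\delta>t)}{\Psi(t)}\ge1.\qquad∎$$

### E Lower Bounds in Theorem 2

Fix a trap $(x,v)$. Let $B$ be its set of tied treatments, and put $H=H(x,v)$ and $r=|H|$. Take $\rho'$ from Lemma 6 with $d=\gamma/2$. Set
$$\zeta=\min(\gamma/4,1/2),\qquad D=(2\rho'u)^{1/4}.$$
Define three events.

- $\mathcal I$: round $k$ plays $(x,k)$ for $k=1,\dots,K$.
- $\mathcal V$: for every $a\notin H$ and every $n\ge1$, both $|e_a(n)|\le\zeta$ and $n\,e_a(n)^2\le4\log(n+2)$.
- $\mathcal H$: the first reward of every $a\in H$ lies in $[v-D-1,v-D]$.

These events are independent, and $\mathbb P(\mathcal I)$ is a positive constant. Šidák's (1967) inequality states that centered jointly Gaussian variables satisfy
$$\mathbb P\Big(\bigcap_n\{|Y_n|\le c_n\}\Big)\ge\prod_n\mathbb P(|Y_n|\le c_n).$$
The individual failure probabilities in $\mathcal V$ are summable and less than one, so $\mathbb P(\mathcal V)>0$. Finally,
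$$\mathbb P(\mathcal H)=\exp\big(-(1+o(1))rD^2/2\big).$$

Work on the intersection of the three events. Let $\sigma$ be the first round after $K$ that plays $(x,a)$ with $a\in H$. All rounds in $(K,\sigma]$ are calm.

The experiment cannot stop before $\sigma$. Indeed, $Z_x(s)=0$ for $s<K$. For $K\le s<\sigma$, the Cauchy–Schwarz inequality applied to the tied top two gives $Z_x(s)\le4\log(s+1)$. This is below the threshold in (S1).

For $K<s\le\sigma$, let $h_s$ be the conditional probability that $\sigma=s$. Here $I(s)\le g^2\le1$, and Lemma 1(b) gives
$$h_s\le\frac{r\,pI(s)}{(D-1)^2-1}+p\,\pi_c(H)\,\epsilon_s.$$
Let $t^*$ be the minimum of $t$ and the first $s$ with $A((K,s])>\rho'u$.

For large $t$ we have $h_s\le0.6$, so $-\log(1-h_s)\le h_s+2h_s^2$. Also $\sum_{s\le t}\epsilon_s^2=o(F(t))+O(1)$. Thus, on $\{\sigma>t^*\}$,
$$\prod_{K<s\le t^*}(1-h_s)^{-1}\le\Xi:=\exp\Big((1+o(1))\Big(\frac{r\rho'u}{D^2}+p\,\pi_c(H)F(t)\Big)\Big).$$

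Given the tapes and $\mathcal I$, the process
$$\mathbf 1\{\sigma>s\}\prod_{K<k\le s}(1-h_k)^{-1}$$
is a martingale with mean one. Optional stopping shows that $\sigma>t^*$ has conditional probability at least $1/\Xi$. By Lemma 6, the part of this event on which $t^*<t$ is negligible. Therefore
$$\begin{aligned}\mathbb P(\tau_\delta>t)&\ge c\,\mathbb P(\mathcal H)/\Xi-O(t^{-c'})\\&=\exp\Big(-(1+o(1))\big(r\sqrt{2\rho'u}+p\,\pi_c(H)F(t)\big)\Big).\end{aligned}$$
The last step uses that the exponent is $o(u)$.

Optimizing over traps gives $-\log\mathbb P(\tau_\delta>t)\le C\Psi(t)$. For simple traps, let $\rho'\to1$ to complete part 2. Finally, for every $k>0$,
$$\mathbb E\tau_\delta^{\,k}\ge t^k\,\mathbb P(\tau_\delta>t)=t^{k-o(1)}\to\infty.\qquad∎$$

### F Proof of Theorem 3, Part 2, and Corollary 1

Relabel the treatments so that $q_{x,1}=0$. Restrict $t$ to an unbounded sequence on which $F(t)\le C_0u$. Choose $D\in(0,1/2)$ with $C_0D^2\le0.01$, and put $\zeta=D/1000$. Define
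$$\theta_x=(\zeta,0,0,-1,\dots,-1),\qquad\theta'_x=(-D,0,0,-1,\dots,-1).$$
Give the other subgroups the same admissible means in both models. Write $\mathbb P$ and $\mathbb P'$ for the two laws.

Under $\mathbb P'$, define $\mathcal I$ and $\mathcal V$ as in Appendix E, now imposing $\mathcal V$ on all treatments of $x$. Put $c_2=\mathbb P'(\mathcal I\cap\mathcal V)>0$. On this event every round after $K$ is calm for $B=\{2,3\}$ and $d=D/2$. As before, the stopping rule of Section 4 never stops on this event.

In these rounds $D_1^2-g^2\ge0.996D^2$. Apply Lemma 1(b), and Lemma 6 with $\rho'=1.01$. Outside a negligible event, the conditional probabilities of playing $(x,1)$ in $(K,t]$ sum to at most
$$\frac{1.01u}{0.996D^2}+C_0u\le\frac{1.03u}{D^2}.$$
Bernstein's inequality for martingales then gives $N:=N_{x,1}(t)\le1.1u/D^2$ on $\mathcal I\cap\mathcal V$, outside a negligible event.

When this holds, the likelihood ratio of the first $t$ rounds satisfies
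$$\frac{d\mathbb P}{d\mathbb P'}=\exp\Big(N(D+\zeta)e_1(N)-\tfrac12N(D+\zeta)^2\Big)\ge e^{-0.51ND^2}\ge t^{-0.57}.$$
Consequently, every stopping time $\tau$ satisfies
$$\mathbb P(\tau>t)\ge t^{-0.57}\big(\mathbb P'(\mathcal I\cap\mathcal V\cap\{\tau>t\})-o(1)\big).\tag{4}$$
For the rule of Section 4, the probability on the right equals $c_2$. Hence $\mathbb E\tau_\delta\ge t\,\mathbb P(\tau_\delta>t)\to\infty$.

Now consider any $\delta$-weighted-PAC stopping and selection rules. Raising $\theta'_{x,2}$ slightly makes treatment $2$ the unique best. Letting the perturbation vanish at a fixed horizon gives
$$\mathbb P'(\tau\le t,\ \hat a_x\ne2)\le\delta/p_x.$$
The same holds for treatment $3$, so $\mathbb P'(\tau\le t)\le2\delta/p_x$. For $\delta\le p_xc_2/4$, the probability on the right of (4) is therefore at least $c_2/2$. Again $\mathbb E\tau=\infty$.

For Corollary 1, no trap exists when $K=2$ or when all floors are positive. Its first statement thus follows from the two parts of Theorem 3. The original schedule has $t\epsilon_t=1/(2t)$, so its second statement follows from Theorem 2 and part 1 of Theorem 3. ∎
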